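# Exact and Differentially Private Generalized Nash Equilibrium Seeking in Aggregative Games: The Optimal Privacy Level and a Sharp Threshold under Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a distributed algorithm can reach an exact generalized Nash equilibrium (GNE) while its entire transcript is $(\epsilon,\delta)$-differentially private against an arbitrary change of one player's cost. Players share no secret keys, and both their decisions and their aggregate estimates must converge. For every aggregative game with convex costs and constraints, the least $\delta$ attainable at that game is the value of a linear program, independently of $\epsilon$. We then consider players sharing resources of large capacity, with well-conditioned marginal costs and a positive average demand for small bundles. Here the optimal level is asymptotically $\min\{1,\rho\}$, where $\rho$ is a supply-to-demand ratio. A single algorithm attains it with finitely many bits and without monotonicity of the game. For $\rho<1$ and capacity proportional to the number $N$ of players, the threshold is sharp. If $\delta>\rho$, an exact GNE is found with exponentially small failure probability. If $\delta<\rho$, the best worst-case residual for capacity-saturating equilibria of nearby games has order $N^{-1/2}$.

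## I. Introduction

In demand response, vehicle charging and congestion control, each participant's cost depends on its own decision and on the population's aggregate, and a shared limit restricts that aggregate. The natural solution concept is the generalized Nash equilibrium (GNE) [1]. Distributed algorithms typically combine local gradient steps with tracking of the aggregate [2], [3]. Most seek the variational GNE, at which all players have the same multiplier, although some allow different multipliers [4].

The messages of these algorithms can disclose the players' costs. Ye et al. [5] obtained differential privacy (DP) by adding noise, with convergence to a neighborhood of a Nash equilibrium. Wang and Nedić [6] obtained exact convergence with a finite cumulative budget, and Wang [7] extended that approach to coupling constraints. Meng and Ma [8] recently gave an infinite-horizon $(0,\delta)$ guarantee using random triggering and quantization. The guarantees in [6], [8] compare only costs whose gradients behave alike near the equilibrium. Approximate equilibria of large games can be computed under joint DP [9]. Negative results are known for accurate equilibria of polymatrix games [10] and for private exchange [11].

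Quantization is attractive because it may provide privacy and save communication at once. Huo et al. [12] developed this idea for Nash equilibria. Zhao, Xie, Wu, Yi and Ren [13], whose problem we study, combined it with event triggering for GNEs. Both papers allow an arbitrary change of one cost. However, their bounds concern iteration $k$ alone and have the form $\delta_k=\min\{1,O(\ln k)\}$, so they eventually give no protection. To our knowledge, no earlier result gives an exact GNE with $\delta<1$ for the whole transcript under this adjacency, or identifies the best possible $\delta$.

We answer both questions. The starting observation is that a binding constraint can leave a player with only one feasible decision. Such a *pinned* player is best responding whatever its cost, so it can remain silent. The contributions are as follows.

1. For arbitrary convex coupling constraints, pinning is the only source of privacy for exact algorithms that track the aggregate. The optimal level at each game is the value of a linear program over its equilibria (Theorem 1).
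2. For large capacity constraints, under the demand and conditioning requirements of Assumption 3, this value is asymptotically $\min\{1,\rho\}$. One finite-bit algorithm attains it without knowing the game (Algorithm 1 and Theorem 2).
3. In the same setting, a budget below $\rho$ forces a residual of order $N^{-1/2}$ in the conditions for a capacity-saturating GNE of some nearby game. This order is attained (Theorem 3 and Corollary 1).

Several tools come from earlier work. The product structure of transcripts is classical, and it underlies the square-root lower bounds for private summation in [14], [15]. It is well known that sampling a fraction $\delta$ of the participants gives $(0,\delta)$-DP [16]. Algorithm 1 combines random serial dictatorship [17] with exponential potentials from random-order allocation [18], [19]. The upper bound in Theorem 3 uses Blackwell's approachability rule [20].

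Section II formulates the problem, and Section III states the results. Section IV evaluates them on the example of [13], and Section V concludes. The proofs are in the Appendix.

*Notations:* The vector $\mathbf 1\in\mathbb R^d$ has all entries one. Vector inequalities and the minimum $\wedge$ are componentwise. The smallest and largest entries of $L$ are $\min L$ and $\max L$. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal D}$ for Euclidean projection onto $\mathcal D$, and $\operatorname{conv}$ for the convex hull.

## II. Preliminaries and Problem Formulation

### A. Problem Formulation

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$, and let $\bar x=\frac1N\sum_i x_i$.

*Problem 1:* Each player $i$ solves
$$\min_{x_i\in\Omega_i}J_i(x_i,\bar x)\quad\text{subject to}\quad g(\bar x)\le0 .$$
The sets $\Omega_i$ and the map $g$ are public. Only player $i$ knows $J_i$.

**Assumption 1.** Each $\Omega_i\subset\mathbb R^d$ is compact and convex. The map $g:\mathbb R^d\to\mathbb R^m$ has convex components, and a feasible profile exists. Each $J_i$ is continuously differentiable on $\mathbb R^{2d}$, and $x\mapsto J_i(x,(x+s)/N)$ is convex for every $s$.

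A *game* is a tuple $J=(J_1,\dots,J_N)$ satisfying Assumption 1. Put $s_i=\sum_{j\ne i}x_j$ and
$$\Phi_i(s)=\{x\in\Omega_i:\ g((x+s)/N)\le0\}.$$

**Definition 1.** A feasible profile $\mathbf x$ is a *GNE* if each $x_i$ minimizes $x\mapsto J_i(x,(x+s_i)/N)$ over $\Phi_i(s_i)$. Player $i$ is *pinned* at $\mathbf x$ if $\Phi_i(s_i)=\{x_i\}$, and *free* otherwise.

The variational inequality of the pseudo-gradient on the feasible set has a solution, and every solution is a GNE [1].

### B. Communication Model

The players communicate in rounds over a connected undirected graph. They have a public random seed and private seeds $\omega_i$, all independent. The transcript $M_k$ consists of the public seed and all messages through round $k$. Silence counts as a message, so triggering times are included.

The messages of player $i$ in round $k$ are Borel functions of $(J_i,\omega_i,M_{k-1})$. Its decision $x_{i,k}\in\Omega_i$ and its aggregate estimate $y_{i,k}\in\mathbb R^d$ are Borel functions of $(J_i,\omega_i,M_k)$. Seeds and messages lie in arbitrary standard Borel spaces. The eavesdropper sees $M=(M_k)_{k\ge0}$, but not the decisions or the estimates.

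Giving every player the whole transcript only strengthens the lower bounds. Our algorithms use broadcasts, which can be relayed along a spanning tree.

**Definition 2.** An algorithm is *$\beta$-exact* at $J$ if its decisions and estimates converge almost surely and, with probability at least $1-\beta$, the limit $\mathbf x^*$ is a GNE and every $y_{i,k}$ tends to $\bar x^*$. It is *exact* if $\beta=0$.

Convergence of the estimates is part of the guarantee sought by aggregate-tracking algorithms, including [13].

### C. Differential Privacy

Two games are *adjacent* if they differ in the cost of one player. As in [12], [13], the change is unrestricted.

**Definition 3.** The *privacy level* $\delta_\epsilon(\mathcal A,J)$ of an algorithm $\mathcal A$ at $J$ is the least $\delta\ge0$ such that
$$\mathbb P_J(M\in\mathcal O)\le e^\epsilon\,\mathbb P_{J'}(M\in\mathcal O)+\delta \tag{1}$$
holds, together with the inequality with $J$ and $J'$ exchanged, for all adjacent $J'$ and all events $\mathcal O$. The algorithm is *$(\epsilon,\delta)$-DP* if its level is at most $\delta$ at every game.

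### D. Capacity Constraints

Theorem 1 needs only Assumption 1. The other theorems concern shared resources.

**Assumption 2.** The coupling constraint is $\sum_i x_i\le B\mathbf 1$, where $B=cN$ and $0<c\le1$. Each $\Omega_i\subseteq[0,1]^d$ has nonempty interior, and $0\le x'\le x\in\Omega_i$ implies $x'\in\Omega_i$.

Nonzero lower limits and unequal capacities can be handled by shifting and rescaling. Call a profile *saturated* if $\sum_i x_i=B\mathbf 1$. Define
$$F_i(x)=\nabla_1J_i(x,c\mathbf 1)+\tfrac1N\nabla_2J_i(x,c\mathbf 1),$$
$$K_i=\{x\in\Omega_i:\ x_rF_{i,r}(x)\le0\text{ for all }r\}.$$
Thus $K_i$ consists of the bundles of which player $i$ does not wish to give up any part when the resources are exhausted. It is compact and contains $0$, but it need not be convex. Let
$$\bar K=\frac1N\sum_i\operatorname{conv}K_i,\qquad v=\max\{t:\ t\mathbf 1\in\bar K\},\qquad \rho(J)=\frac cv, \tag{2}$$
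with $\rho=\infty$ if $v=0$. When $K_i=\prod_r[0,b_{i,r}]$, we have $\rho=\max_r B/\sum_i b_{i,r}$, the largest ratio of supply to demand.

**Assumption 3.** There are public constants $\kappa>0$ and $\chi\ge1$ with the following properties.

1. The numbers $\kappa_i=\max\{t\ge0:[0,t]^d\subseteq K_i\}$ have average at least $\kappa$.
2. For some $\mu_i>0$, the map $F_i$ is $\mu_i$-strongly monotone and $\chi\mu_i$-Lipschitz on $\Omega_i$.

The first condition gives $[0,\kappa]^d\subseteq\bar K$, and hence $\kappa\le v\le1$. The second concerns one player at a fixed aggregate and is used only for quantization. The pseudo-gradient of the game need not be monotone.

## III. Main Results

### A. The Optimal Privacy Level

Let $\mathcal S(J)$ be the family of sets that occur as the set of free players at some GNE of $J$. Define
$$\delta^*(J)=\min_{\pi}\ \max_{i\in\mathcal V}\ \sum_{S\ni i}\pi(S), \tag{3}$$
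where $\pi$ ranges over probability distributions on $\mathcal S(J)$. This is a finite linear program. The lower bounds use the following standard property.

**Lemma 1.** Suppose the pairs $\zeta_i=(J_i,\omega_i)$ and the public seed are independent, with costs either fixed or random. Given $M_k$, the $\zeta_i$ are independent. The conditional law of $\zeta_i$ can be chosen not to depend on the laws of the other pairs.

*Proof.* See Appendix A.

**Theorem 1.** Let Assumption 1 hold, and let $0\le\epsilon<\infty$ and $0\le\beta<1$.

(a) If $\mathcal A$ is $\beta$-exact at $J$ and at every adjacent game, then
$$\delta_\epsilon(\mathcal A,J)\ge(1-\beta)\,\delta^*(J)-e^\epsilon\beta .$$
When $\beta=0$, each player is free at the limit with probability at most $\delta_\epsilon(\mathcal A,J)$.

(b) For every $J$, some algorithm $\mathcal A$ is exact at all games and has $\delta_0(\mathcal A,J)\le\delta^*(J)$.

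Consequently, the least privacy level at $J$ among algorithms exact at all games equals $\delta^*(J)$, for every $\epsilon$.

*Proof.* See Appendix B.

*Remark 1.* If an exact algorithm converges at $J$ to a fixed GNE with a free player, its level is $1$. This applies to a unique variational GNE with a free player. No choice of step sizes, quantizer or triggering rule changes the conclusion. In particular, the degeneration of the bound in [13] cannot be repaired for the whole transcript while keeping such a limit.

*Remark 2.* Under Assumption 2, part (a) needs only the adjacent costs $\|x_i-t\mathbf 1\|^2$ with small $t>0$. Restricting attention to strongly convex quadratic changes therefore does not help.

The algorithm in part (b) is designed for the given $J$. We next remove this dependence for capacity constraints.

### B. Algorithm Design

**Lemma 2.** Let Assumptions 1 and 2 hold.

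(a) A saturated profile is a GNE if and only if $x_i\in K_i$ for every $i$.

(b) Player $i$ is pinned if and only if the profile is saturated and $x_i=0$.

(c) $\delta^*(J)\ge\min\{1,\rho(J)\}$.

**Lemma 3.** Under Assumptions 1–3, for every $\theta>0$ and $x\in K_i$ there is $u\in K_i\cap\theta\mathbb Z^d$ with $\|u-x\|_\infty\le(1+d\chi)\theta$.

*Proof.* Both lemmas are proved in Appendix C.

The task is thus to exhaust every resource exactly while calling few players. Overshooting and then scaling down is not an option, because a part of a bundle in $K_i$ need not lie in $K_i$. We keep the loads balanced until one resource is almost exhausted, and then fill the remainder with small bundles.

Given a failure probability $\beta\in(0,1)$, set
$$D=\ln\frac{5dN}{\beta},\qquad \eta=\sqrt{\frac DB},\qquad \theta=\frac{\eta}{8(1+d\chi)},\qquad \xi=\frac{\eta}{\kappa^2},$$
and define
$$\Psi(L)=-\frac1\eta\ln\sum_{r=1}^de^{-\eta L_r}-\frac{1-\kappa}{\eta}\ln\sum_{r=1}^de^{\eta L_r}. \tag{4}$$

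**Algorithm 1: Random-Order Quantized GNE Seeking**

*Input:* A budget $\delta\in(0,1]$ and the parameters above.

*Initialize:* Set $L=0$, and set $x_i=0$ and $y_i=c\mathbf 1$ for all $i$. Draw a uniform permutation $\sigma$ of $\mathcal V$ from the public seed.

For $t=1,\dots,\lfloor\delta N\rfloor$, call player $i=\sigma(t)$ and proceed as follows.

1. If $\max L\le B-1$, player $i$ chooses the lexicographically first maximizer $u$ of $\langle\nabla\Psi(L),\cdot\rangle$ over $K_i\cap\theta\mathbb Z^d$. This is a *balancing step*.
2. Otherwise it chooses $u=\theta\lfloor\kappa_i/\theta\rfloor\mathbf 1$. This is a *filling step*.
3. It broadcasts $u$ and sets $x_i=\big((L+u)\wedge B\mathbf 1\big)-\big(L\wedge B\mathbf 1\big)$.
4. All players replace $L$ by $L+u$. If $\min L\ge B$, they stop with success.

If the loop ends without success, the players report failure.

A balancing step is a local search over at most $(1+1/\theta)^d$ points. It has a closed form when $K_i$ is a box.

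### C. Convergence and Privacy Analysis

**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) Algorithm 1 is $(0,\delta)$-DP. At most $\lfloor\delta N\rfloor$ players broadcast, each once, using at most $d\lceil\log_2(1+1/\theta)\rceil$ bits. On success, the output is an exact GNE.

(b) If $J$ satisfies Assumption 3, $\xi\le1/12$ and $\delta\ge(1+13\xi)\rho(J)$, then Algorithm 1 succeeds with probability at least $1-\beta$.

(c) Let $\mathcal A^\circ$ repeat Algorithm 1 with $\delta=1$, $\beta=1/N$ and fresh permutations until it succeeds. Suppose that $J$ satisfies Assumption 3, $\xi\le1/12$ and $(1+14\xi)\rho(J)<1$. Then $\mathcal A^\circ$ stops almost surely at an exact GNE, both at $J$ and at every adjacent game, and
$$\rho(J)\le\delta^*(J)\le\delta_0(\mathcal A^\circ,J)\le(1+14\xi)\rho(J). \tag{5}$$

*Proof.* See Appendix D.

In (5), $\xi=O\big(\kappa^{-2}\sqrt{\ln(dN)/B}\big)$. Hence one algorithm is asymptotically optimal at all of these games simultaneously, even against algorithms designed for a particular game with unlimited communication.

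*Remark 3.* The equilibrium is selected by a lottery. A called player discloses its bundle, and an uncalled player receives its minimum allocation. Theorem 1 and Lemma 2 show that this rationing is unavoidable: every exact algorithm with level $\delta$ leaves each player at its minimum with probability at least $1-\delta$.

### D. Accuracy Below the Threshold

The threshold persists when small errors are allowed. Define the residual
$$R_J(\mathbf x)=\|\bar x-c\mathbf 1\|_\infty+\frac1N\sum_i\min_{u\in K_i}\|x_i-u\|_\infty .$$
It vanishes exactly at the saturated GNEs. It is also at most $\frac2N\sum_i\|x_i-x_i^*\|_\infty$ for every saturated GNE $\mathbf x^*$.

For $A\subseteq\mathcal V$, let $J^A$ be obtained by giving each player in $A$ the cost $\|x_i\|^2$, for which $K_i=\{0\}$. For $0<\gamma<1$, let
$$\mathcal N_\gamma(J)=\{J^A:\ |A|\le2\gamma N\}.$$

**Theorem 3.** Let Assumptions 1 and 2 hold.

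(a) Suppose that $J$ satisfies the first condition of Assumption 3 and that $\delta<\rho(J)$. For every $(\epsilon,\delta)$-DP algorithm and every round $k$,
$$\max_{J'\in\mathcal N_\gamma(J)}\mathbb E_{J'}\big[R_{J'}(\mathbf x_k)^2\big]\ \ge\ \frac{\gamma\kappa^2(\rho(J)-\delta)^2}{16e^{2\epsilon}N}-e^{-\gamma N/3}.$$
The same bound holds for almost sure limits of the decisions.

(b) For $1/N\le\delta\le1$, there is a $(0,\delta)$-DP algorithm with real-valued messages whose output satisfies $\mathbb E[R_J^2]\le4d/\lfloor\delta N\rfloor$ at every game with $\rho(J)\le1$.

**Corollary 1.** Fix $d,c,\kappa,\chi,\epsilon$ and $\delta\in(0,1)$. Consider games satisfying Assumptions 1–3 with $N\to\infty$ and $\rho(J)\to\rho_0<1$. For every sufficiently small fixed $\gamma>0$, the following hold.

1. If $\delta>\rho_0$, a $(0,\delta)$-DP algorithm finds an exact GNE of each game in $\mathcal N_\gamma(J)$ with probability $1-e^{-\Omega(N)}$, using $O(1)$ bits per called player.
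2. If $\delta<\rho_0$, the least worst-case root-mean-square residual over $\mathcal N_\gamma(J)$, among all $(\epsilon,\delta)$-DP algorithms, is $\Theta(N^{-1/2})$.

*Proof.* Theorem 3 and Corollary 1 are proved in Appendix E.

## IV. Numerical Example

We evaluate the formulas on the electricity game of [13]. Five users choose $x_i\in[30,50]$ subject to $\bar x\le40$, with costs
$$J_i=(x_i-n_i)^2+0.05\,(5\bar x+9)\,x_i,\qquad n=(56,60,42,57,54).$$
At saturation the marginal cost is $2.05x_i-2n_i+10.45$. Measured from the minimum consumption of $30$, the supply is $50$. The demands are approximately $(19.54,\,20,\,5.88,\,20,\,17.59)$, with exact sum $83$. Thus $\rho=50/83$.

A set of users can exhaust the supply exactly when it contains at least three of the users $1,2,4,5$. One of these four is therefore free with probability at least $3/4$, and a uniformly random triple attains this value. Hence $\delta^*=3/4$. The equilibrium reported in [13] has four free users, so an exact algorithm that always converges to it has level $1$.

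Now replicate the five users, keeping the same costs as functions of $(x_i,\bar x)$. By (5), $\delta^*$ has the same limit as $\rho$ when $N\to\infty$. Table I gives this limit for three caps. A tighter constraint permits stronger privacy.

**Table I. Optimal privacy level in the large-population limit**

| Cap on $\bar x$ | Supply per five users | Demand per five users | Limit of $\delta^*$ |
|---|---|---|---|
| 40 | 50 | 85.55 | 0.584 |
| 35 | 25 | 86.80 | 0.288 |
| 31 | 5 | 87.80 | 0.057 |

## V. Conclusion

For convex aggregative games and unrestricted changes of one cost, we determined the optimal infinite-horizon privacy level of exact GNE seeking with aggregate tracking. Under large capacity constraints and Assumption 3, it is asymptotically the supply-to-demand ratio, capped at one, and a single finite-bit algorithm attains it. That ratio also separates exact solvability from a residual of order $N^{-1/2}$. For general curved constraints, our optimal algorithm depends on the game. How closely one algorithm can approach $\delta^*$ at all such games remains open.

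## VI. Appendix

### A. Proof of Lemma 1

We use induction on $k$. The claim holds for $M_0$, the public seed. Suppose that, given $M_{k-1}$, the law of $(\zeta_i)_i$ is a product $\bigotimes_i\nu_i(\cdot\mid M_{k-1})$ with the stated property.

Given $M_{k-1}$, the next messages of player $i$ are a function of $\zeta_i$ alone. Conditioning on all the new messages therefore conditions each factor on the messages of its own player. These conditional laws exist, measurably in $M_k$, because the spaces are standard Borel. The result is again a product, and the update of each factor involves no other factor. ∎

### B. Proof of Theorem 1

*Part (a).* Write $\delta=\delta_\epsilon(\mathcal A,J)$. Fix a player $i$ and another player $j$.

**Step 1: the limit profile inherits the privacy inequality.** Form $\hat{\mathbf x}_k$ from $\mathbf x_k$ by replacing $x_{i,k}$ with
$$Ny_{j,k}-\sum_{l\ne i}x_{l,k}.$$
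Then $\hat{\mathbf x}_k$ is a function of $M_k$ and $(\zeta_l)_{l\ne i}$. Let $J'$ differ from $J$ only at player $i$. By Lemma 1, $\hat{\mathbf x}_k$ is generated from $M_k$ by the same kernel in both games. Integrating (1) over level sets gives
$$\mathbb E_Jf(\hat{\mathbf x}_k)\le e^\epsilon\,\mathbb E_{J'}f(\hat{\mathbf x}_k)+\delta$$
for every continuous $f$ with values in $[0,1]$.

By dominated convergence, this also holds for the limit $\hat{\mathbf x}$. Approximating indicators of closed sets from above, and then using inner regularity, we obtain
$$\mathbb P_J(\hat{\mathbf x}\in E)\le e^\epsilon\,\mathbb P_{J'}(\hat{\mathbf x}\in E)+\delta \tag{6}$$
for every Borel set $E$. Let $W$ be the success event in Definition 2. On $W$ we have $\hat{\mathbf x}=\mathbf x^*$.

**Step 2: an adjacent cost excludes almost all outcomes at which $i$ is free.** Let $P$ be the law of $\mathbf x^*$ at $J$ conditional on $W$, and abbreviate $s_i$ to $s$. Let $a^0(s)$ and $a^1(s)$ be the lexicographically least and greatest points of $\Phi_i(s)$. They are Borel functions because $\Phi_i$ has compact values and a closed graph. They differ exactly when $i$ is free.

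For $t\in[0,1]$, put $a^t=(1-t)a^0+ta^1$, so that $a^t(s)\in\Phi_i(s)$. The events
$$\{i\text{ is free and }x_i=a^t(s)\}$$
are disjoint for different $t$. Hence one of them has $P$-probability zero. Fix such a $t$.

The law of $s$ has compact support, so polynomials are dense in its $L^1$ space. Choose polynomial maps $p_n$ with $p_n(s)\to a^t(s)$ almost surely. Projection is nonexpansive, so $\Pi_{\Phi_i(s)}p_n(s)\to a^t(s)$ almost surely. Define
$$E_n=\{\mathbf x\text{ feasible}:\ x_i\ne\Pi_{\Phi_i(s)}p_n(s)\}.$$
Almost every profile at which $i$ is free lies in $E_n$ for all large $n$. Fatou's lemma gives
$$P(i\text{ is free})\le\liminf_nP(E_n). \tag{7}$$

Now give player $i$ the cost
$$J_i'(x,z)=\|x-p_n(Nz-x)\|^2 .$$
Since $J_i'(x,(x+s)/N)=\|x-p_n(s)\|^2$, Assumption 1 holds. The unique best response is $\Pi_{\Phi_i(s)}p_n(s)$, so $E_n$ contains no GNE of $J'$. Thus $\mathbb P_{J'}(\hat{\mathbf x}\in E_n)\le\beta$, and (6) gives $(1-\beta)P(E_n)\le\delta+e^\epsilon\beta$. With (7),
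$$(1-\beta)P(i\text{ is free})\le\delta+e^\epsilon\beta .$$
This holds for every $i$. The law under $P$ of the set of free players is admissible in (3), which proves (a).

For Remark 2, take the constant maps $p_n=\mathbf 1/n$. For large $n$, the projection equals $(\mathbf 1/n)\wedge(B\mathbf 1-s)$. If $i$ is free, some coordinate of $B\mathbf 1-s$ is positive. That coordinate of the projection eventually equals $1/n$, so it eventually differs from the corresponding coordinate of $x_i$. Hence (7) holds again.

*Part (b).* Let $\pi$ be optimal in (3). For each $S$ in its support, fix a GNE $\mathbf x^S$ of $J$ whose set of free players is $S$.

The algorithm draws $S\sim\pi$ from the public seed. Each $i\in S$ broadcasts one bit stating whether $x_i^S$ is a best response at $\mathbf x^S$ under its actual cost. If all answers are positive, the players output $\mathbf x^S$ and its aggregate. This is a GNE of the actual game because the other players are pinned.

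Otherwise, all players broadcast their costs. They output the lexicographically least variational GNE and its aggregate. This selection is Borel because the solution sets are nonempty and compact and have a closed graph with respect to the costs in $C^1$.

The algorithm is exact at every game. With the same public seed, its transcripts at $J$ and at a game differing at player $i$ coincide unless $i\in S$. Their total variation distance is therefore at most $\delta^*(J)$. ∎

### C. Proofs of Lemmas 2 and 3

*Lemma 2.* We have $\Phi_i(s_i)=\{x\in\Omega_i:x\le B\mathbf 1-s_i\}$. At a saturated profile this is the box $[0,x_i]$. By convexity, $x_i$ is optimal in this box exactly when $F_{i,r}(x_i)\le0$ for every $r$ with $x_{i,r}>0$. This proves (a).

The set $\Omega_i$ contains a cube $[0,t]^d$ with $t>0$. Thus $\Phi_i(s_i)$ is a singleton exactly when $s_i=B\mathbf 1$. This proves (b).

For (c), suppose $p=\delta^*(J)<1$. Take a random GNE at which each player is free with probability at most $p$. Every player is free at an unsaturated GNE. Saturation therefore has positive probability, and conditioning on it does not increase any player's probability of being free.

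After this conditioning, $x_i\in K_i$ and $\mathbb P(x_i\ne0)\le p$. Since $0\in K_i$, we get $\mathbb Ex_i\in p\operatorname{conv}K_i$. Averaging gives $c\mathbf 1\in p\bar K$, so $\rho\le p$. ∎

*Lemma 3.* Put $\lambda=\chi\mu_i\sqrt d\,\theta$. The point $x$ solves the variational inequality for $F_i$ on $[0,x]$. Let $x'$ solve the variational inequality for $F_i+\lambda\mathbf 1$ on the same box. Adding the two inequalities gives
$$\mu_i\|x-x'\|^2\le\lambda\langle\mathbf 1,x-x'\rangle,$$
so $\|x-x'\|\le d\chi\theta$.

Round $x'$ down to $u\in\theta\mathbb Z^d$. Then $u\in\Omega_i$ and $\|u-x\|_\infty\le(1+d\chi)\theta$. If $u_r>0$, then $x'_r>0$, so $F_{i,r}(x')\le-\lambda$. Consequently,
$$F_{i,r}(u)\le-\lambda+\chi\mu_i\sqrt d\,\theta=0 .$$
Hence $u\in K_i$. ∎

### D. Proof of Theorem 2

Put $T=\lfloor\delta N\rfloor$.

*Part (a).* Run two games differing at player $i$ with the same permutation. The transcripts coincide unless $i$ is called, which has probability at most $T/N\le\delta$. Every message lies in $[0,1]^d\cap\theta\mathbb Z^d$, which gives the bit count.

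Throughout the run, $\sum_ix_i=L\wedge B\mathbf 1$. A balancing step gives $x_i=u\in K_i$. A filling step gives $x_i\in[0,\kappa_i]^d\subseteq K_i$. Uncalled players have $x_i=0\in K_i$. On success the profile is saturated, and Lemma 2(a) applies.

*Part (b).* Since $\eta\le\xi\le1/12$ and $D>1$, we have $B>1$ and $\eta B=\sqrt{DB}\ge1$. For the analysis, run all $T$ steps without the stopping test, and let $L_t$ be the load after step $t$. Failure means $\min L_T<B$.

The gradient of (4) has the form $q^--(1-\kappa)q^+$ for two probability vectors $q^\pm$. Hence
$$\|\nabla\Psi\|_1\le2,\qquad\langle\nabla\Psi,\mathbf 1\rangle=\kappa .$$
Directly from (4),
$$\Psi(0)\ge-2D/\eta,\qquad\Psi(L)\le\min L-(1-\kappa)\max L. \tag{8}$$
Hoeffding's lemma [21] states that $\ln\mathbb Ee^{tX}\le t\,\mathbb EX+t^2/8$ for $X\in[0,1]$. Applying it to both logarithms in (4) gives
$$\Psi(L+u)-\Psi(L)\ge\langle\nabla\Psi(L),u\rangle-\eta/4\qquad\text{for }u\in[0,1]^d. \tag{9}$$

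Choose $a_i\in\operatorname{conv}K_i$ with average $v\mathbf 1$. Put $z_i=(a_i,\kappa_i)\in[0,1]^{d+1}$, and let $\bar z$ be their average. Define $b_t=(\nabla\Psi(L_{t-1}),0)$ in a balancing step and $b_t=(0,1)$ in a filling step. Then $b_t$ is determined by $\sigma(1),\dots,\sigma(t-1)$, and
$$\|b_t\|_1\le2,\qquad\langle b_t,\bar z\rangle\ge\kappa v .$$
We bound $G=\sum_{t=1}^T\langle b_t,z_{\sigma(t)}\rangle$ from both sides.

**Step 1: $G$ is large with high probability.** Let $\bar z_t$ be the average of $z_i$ over the $N-t+1$ players not called before step $t$. These players form a uniformly random subset. Hoeffding's inequality for sampling without replacement [21] gives
$$\|\bar z_t-\bar z\|_\infty\le\sqrt{\frac{D}{2(N-t+1)}}$$
except with probability $2(d+1)e^{-D}$. If this holds for every $t\le T$, then
$$\sum_{t=1}^T\langle b_t,\bar z_t\rangle\ge\kappa vT-\sqrt{2D}\sum_{t=1}^T(N-t+1)^{-1/2}\ge\kappa vT-2\sqrt{2DT}.$$

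The variables $\langle b_t,z_{\sigma(t)}-\bar z_t\rangle$ are martingale differences, each in a predictable interval of length at most $2$. By the Azuma–Hoeffding inequality, their sum is at least $-\sqrt{2DT}$ except with probability $e^{-D}$.

The total exceptional probability is at most $(2(d+1)N+1)e^{-D}\le\beta$. Thus, with probability at least $1-\beta$,
$$G\ge\kappa vT-3\sqrt{2DT}. \tag{10}$$

**Step 2: $G$ is small on failure.** Let $\tau$ be the number of balancing steps. They precede all filling steps, because the load never decreases.

A linear function has the same maximum on $K_i$ as on $\operatorname{conv}K_i$. By Lemma 3 and $(1+d\chi)\theta=\eta/8$, the message in a balancing step therefore satisfies
$$\langle\nabla\Psi(L_{t-1}),u\rangle\ge\langle b_t,z_{\sigma(t)}\rangle-\eta/4 .$$
By (9), such a step increases $\Psi$ by at least $\langle b_t,z_{\sigma(t)}\rangle-\eta/2$. A filling step increases $\min L$ by at least $\kappa_{\sigma(t)}-\theta\ge\langle b_t,z_{\sigma(t)}\rangle-\eta/2$. Summing and using (8),
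$$\begin{aligned}G-\eta T/2&\le\Psi(L_\tau)-\Psi(0)+\min L_T-\min L_\tau\\&\le\min L_T-(1-\kappa)\max L_\tau+2D/\eta .\end{aligned}$$

Suppose $\min L_T<B$. If $\tau<T$, then $\max L_\tau>B-1$. If $\tau=T$, then $\max L_\tau\ge\min L_T$. In both cases,
$$G\le\kappa B+1+2D/\eta+\eta T/2. \tag{11}$$

**Step 3: the bounds are incompatible.** Suppose that (10) and (11) both hold. Use $D=\eta^2B$, $1\le\eta B$ and $2\sqrt{BT}\le B+T$ to obtain
$$\kappa vT\le\kappa B+6\eta B+3\eta T .$$
Since $\eta=\xi\kappa^2$, $\kappa\le v\le1$ and $\xi\le1/12$, it follows that
$$T\le\frac Bv\cdot\frac{1+6\xi}{1-3\xi}\le(1+12\xi)\rho N .$$
On the other hand, $\xi\rho N\ge\eta B\ge1$, so
$$T>(1+13\xi)\rho N-1\ge(1+12\xi)\rho N .$$
This is a contradiction. The algorithm therefore succeeds whenever (10) holds.

*Part (c).* Put $\delta'=(1+13\xi)\rho$. By (b), the first pass at $J$ succeeds within $\lfloor\delta'N\rfloor$ steps with probability at least $1-1/N$. Hence a given player $i$ is ever called with probability at most
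$$\delta'+1/N\le(1+14\xi)\rho<1 .$$
If $i$ is never called, the first pass succeeds, and the run is unchanged when $J_i$ is replaced. This gives the upper bound in (5).

It also shows that a pass succeeds with positive probability at $J$ and at every adjacent game. Independent passes therefore stop almost surely, and the output is exact by (a). Theorem 1(a) and Lemma 2(c) give the other two inequalities in (5). ∎

### E. Proofs of Theorem 3 and Corollary 1

*Theorem 3(a).* The point $v\mathbf 1$ is on the boundary of $\bar K$, while $\frac\kappa2\mathbf 1$ is in its interior. A supporting normal $w$ at $v\mathbf 1$ therefore has $\langle w,\mathbf 1\rangle>0$. Normalize it so that $\langle w,\mathbf 1\rangle=1$.

Put $h_i=\max_{u\in K_i}\langle w,u\rangle\ge0$, using the sets $K_i$ of the original game. Then $\frac1N\sum_ih_i=v$. Since $[0,\kappa]^d\subseteq\bar K$, the positive entries of $w$ sum to at most $v/\kappa$. Thus
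$$\|w\|_1\le2v/\kappa. \tag{12}$$

Include each player in $A$ independently with probability $\gamma$, and run the algorithm on $J^A$. If $i\notin A$, let $x_i'$ be the lexicographically first point of $K_i$ nearest to $x_{i,k}$ in the maximum norm. If $i\in A$, let $x_i'=0$. Then
$$\|\bar x'-c\mathbf 1\|_\infty\le\min\{1,R_{J^A}(\mathbf x_k)\}. \tag{13}$$
Define
$$f_i=\langle w,x_i'\rangle,\qquad\phi_i=\mathbb E[f_i\mid M_k],\qquad V_i=\mathbb E(f_i-\phi_i)^2,$$
and let $\mathcal E^2=\mathbb E\langle w,\bar x'-c\mathbf 1\rangle^2$. By Lemma 1, the $f_i$ are independent given $M_k$. Their conditional variances add, so
$$\mathcal E^2\ge\frac1{N^2}\sum_iV_i. \tag{14}$$

Let $\phi_i^+=\max\{\phi_i,0\}$. Since $f_i=0$ when $i\in A$, we have $V_i\ge\gamma\,\mathbb E[\phi_i^2\mid i\in A]$. Therefore
$$\mathbb E[\phi_i^+\mid i\in A]\le\sqrt{V_i/\gamma}.$$
Averaging (1) over $A\setminus\{i\}$ shows that the laws of $M_k$ given $i\notin A$ and given $i\in A$ satisfy the privacy inequality. Because $0\le\phi_i^+\le h_i$, we get
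$$\mathbb Ef_i\le\mathbb E\phi_i^+\le e^\epsilon\,\mathbb E[\phi_i^+\mid i\in A]+\delta h_i\le e^\epsilon\sqrt{V_i/\gamma}+\delta h_i .$$
Average over $i$ and apply the Cauchy–Schwarz inequality and (14):
$$c-\mathcal E\le\frac1N\sum_i\mathbb Ef_i\le\delta v+e^\epsilon\sqrt{N/\gamma}\;\mathcal E .$$
Since $c=\rho v$, this yields $\mathcal E\ge\frac12e^{-\epsilon}(\rho-\delta)v\sqrt{\gamma/N}$. By (12),
$$\mathbb E\|\bar x'-c\mathbf 1\|_\infty^2\ge\frac{\gamma\kappa^2(\rho-\delta)^2}{16e^{2\epsilon}N}.$$
The Chernoff bound gives $\mathbb P(|A|>2\gamma N)\le e^{-\gamma N/3}$. Together with (13), this proves the stated bound. It passes to almost sure limits because the residuals are bounded and continuous and $\mathcal N_\gamma(J)$ is finite.

*Theorem 3(b).* Put $T=\lfloor\delta N\rfloor$. Draw independent uniform players $i_1,\dots,i_T$ from the public seed. Let $u_i(Z)$ be the lexicographically first minimizer of $\langle Z,\cdot\rangle$ on $K_i$. Starting from $Z_0=0$, player $i_t$ broadcasts $u_{i_t}(Z_{t-1})$, and all players set
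$$Z_t=Z_{t-1}+u_{i_t}(Z_{t-1})-c\mathbf 1 .$$
Finally, each player draws an independent uniform $t_i\in\{1,\dots,T\}$ and silently adopts $x_i=u_i(Z_{t_i-1})\in K_i$. A player affects the transcript only if it is drawn, which has probability at most $T/N$. Thus the algorithm is $(0,\delta)$-DP.

Let $\bar u_t=\frac1N\sum_iu_i(Z_{t-1})$. This point minimizes $\langle Z_{t-1},\cdot\rangle$ over $\bar K$, and it is the conditional mean of the $t$-th message. If $\rho\le1$, then $c\mathbf 1\in\bar K$, so $\langle Z_{t-1},\bar u_t-c\mathbf 1\rangle\le0$. Expanding the squares gives $\mathbb E\|Z_T\|^2\le dT$. Now write
$$\bar x-c\mathbf 1=\frac{Z_T}T+\frac1T\sum_t\big(\bar u_t-u_{i_t}(Z_{t-1})\big)+\Big(\bar x-\frac1T\sum_t\bar u_t\Big).$$
The second term is an average of martingale differences. Given the transcript, the third is an average of independent centered vectors. The three mean squares are therefore at most $d/T$, $d/(4T)$ and $d/(4N)$. Minkowski's inequality gives $\mathbb E[R_J^2]\le4d/T$. ∎

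*Corollary 1.* Let $\alpha=2\gamma/\kappa<1$ and $|A|\le2\gamma N$. The game $J^A$ satisfies Assumption 3 with $\kappa-2\gamma$ in place of $\kappa$.

Take $a_i$ as in Appendix D, and put $\Delta=\frac1N\sum_{i\in A}a_i\in[0,2\gamma]^d$. The set $\bar K$ of $J^A$ contains $v\mathbf 1-\Delta$. It also contains $(1-\alpha)\Delta/\alpha$, which lies in $[0,\kappa-2\gamma]^d$. Combining these points with weights $1-\alpha$ and $\alpha$ gives $(1-\alpha)v\mathbf 1$. Hence
$$\rho(J^A)\le\frac{\rho(J)}{1-\alpha}.$$

If $\delta>\rho_0$, choose $\gamma$ with $\rho_0/(1-\alpha)<\delta$, and take $\beta=e^{-aN}$. Then $\eta\to\sqrt{a/c}$. For a sufficiently small fixed $a>0$ and all large $N$, Theorem 2(b) applies throughout $\mathcal N_\gamma(J)$. The grid step tends to a positive constant, so each message has $O(1)$ bits.

If $\delta<\rho_0$, choose $\gamma$ with $\rho_0/(1-\alpha)<1$. Parts (a) and (b) of Theorem 3 then give matching orders. ∎
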